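# When Is a Monotone Traffic Network Stable under Random Driver Non-compliance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time traffic networks with random demand and random compliance with route guidance, driven by i.i.d. inputs. Cycles and finite buffers are allowed. Suppose that the flows are bounded, Lipschitz and monotone for every input, and that the time step $\delta$ obeys an explicit bound. We prove that the network is stable if and only if jamming any one infinite-buffer link raises the long-run discharge strictly above the mean demand. The criterion has a dual min-cut form and implies exponential moment bounds. Under a saturation condition satisfied by logit routing, $N$ time steps determine the stability margin of an $n$-link network to within $O(n^2\sqrt{\ln N/N})$. We also show that the mean-drift criterion stated by Tang, Jin and Ozbay for two parallel links is neither sufficient nor necessary. For infinite buffers and bounded Lipschitz flows that are monotone in the mean, that criterion is correct outside a margin of order $\sqrt\delta$, and this order is sharp.

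## I. INTRODUCTION

### A. Motivation

Route guidance relieves congestion only when enough drivers follow it. Tang, Jin and Ozbay [1] studied this issue on two parallel links with random demand and a random, state-dependent compliance rate. For infinite buffers, their Theorem 1 states that stability is equivalent to

$$\text{there is a density vector }\theta\text{ with } g_e(\theta)<0\text{ for every link }e, \tag{1}$$

where $g_e(\theta)$ is the expected net inflow of link $e$ at $\theta$. For finite buffers they give separate conditions for stability and instability, with a gap between them. They propose networks with cycles as future work. Their later paper [2] again asks for an exact criterion and for more general networks.

Test (1) holds all densities fixed. However, while one link carries a long queue, the other links keep fluctuating. The traffic they carry is the average of a nonlinear function of their densities, and this average need not equal its value at a deterministic equilibrium. An exact criterion has to account for these fluctuations.

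### B. Related work

Besides [1], [2], Tang and Jin [3] give sufficient stability conditions for acyclic networks with Markovian disruptions, and construct controls that attain min-cut capacities. Como, Lovisari and Savla [4] treat deterministic monotone networks with cycles. They use $\ell_1$ contraction to prove throughput optimality of a class of policies and to identify an overloaded cut. Our min-cut formula is a stochastic counterpart of theirs. It applies to policies that need not be throughput optimal, which is the usual situation under non-compliance.

Testing stability on a saturated system is a classical idea in queueing [5], [6]. The closest result we know is due to Borst, Jonckheere and Leskelä [7]. They use partially saturated systems to characterize, up to its boundary, the stability region of parallel queues with monotone coupled service rates. Their queues exchange no traffic, and their criterion ranges over all orderings of the queues. In our setting, conservation of vehicles gives one test per link and also decides the boundary. For join-the-shortest-queue networks with more than two stations, mean parameters are known not to determine stability [8].

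Our proofs use Loynes' backward construction [9], a discrete form of the exponential ordering of Smith and Thieme [10], the connection between order preservation and nonexpansiveness [11], and Hajek's drift argument [12].

### C. Our contributions

We consider three questions.

1. Exactly when is a general network stable?
2. Can its stability margin be computed efficiently?
3. How accurate is test (1)?

Theorem 1 answers the first question for any topology, provided that the flows are bounded, Lipschitz and monotone for every input and that the step size is small enough (Assumptions 1–3). These hypotheses are stronger than those of [1], but they hold in both numerical examples of that paper. Theorem 2 answers the second question under an additional saturation condition. It needs no bound on mixing times.

For the third question, Theorem 3 shows that (1) is correct outside a margin of order $\sqrt\delta$. It concerns infinite-buffer networks with bounded Lipschitz flows and needs monotonicity only in the mean. Theorem 4 gives two-link networks that satisfy every assumption of [1] and on which (1) fails, in either direction, by a margin of that order. Thus Theorem 1 of [1] is false as stated.

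Section II sets up the model. Section III proves the exact criterion, Section IV examines test (1), and Section V concludes.

## II. MODELING AND FORMULATION

The links are $1,\dots,n$. A nonempty set $\mathcal I$ of them have infinite buffers. The density of link $e$ lies in $[0,\infty)$ if $e\in\mathcal I$ and in $[0,x_e^{\max}]$ otherwise. Let $\mathcal X$ be the product of these intervals, and put $x^{\rm tot}=\sum_{e\notin\mathcal I}x_e^{\max}$. We take unit link lengths and write $|\cdot|$ for the 1-norm.

An i.i.d. sequence $W(t)$ supplies all the randomness. From an initial condition $(X(0),X(-1))\in\mathcal X^2$, the densities evolve by

$$X(t+1)=X(t)+\delta\,G\big(X(t),X(t-1),W(t)\big). \tag{2}$$

The delayed argument is included because compliance in [1] responds to the previous state. Conservation of vehicles reads

$$\sum_e G_e(x,y,w)=D(w)-F(x,y,w), \tag{3}$$

where $D$ is the total demand, with mean $\alpha$, and $F$ is the total discharge from the network. We write $\Xi(t)=(X(t),X(t-1))$ and $\mathcal F_t=\sigma(W(s):s<t)$.

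**Assumption 1 (Flows).** $G$ and $D$ are measurable, $D$ is bounded, $|G|\le B$, and $x+\delta G(x,y,w)\in\mathcal X$. There are $L_0>0$ and $L_1\ge0$ such that, for all $e$ and $w$,
$$|G_e(x,y,w)-G_e(x',y',w)|\le L_0|x-x'|+L_1|y-y'|.$$

**Assumption 2 (Monotonicity).** For every $w$, $G_e$ is nondecreasing in $x_j$ and $y_j$ for all $j\ne e$, and $F$ is nondecreasing in $(x,y)$.

**Assumption 3 (Step size).** $\delta(L_0+2L_1)\le 1/2$.

The infinite-buffer model of [1] is
$$G_1=(1-\beta_2(x)C)D-f_1(x_1),\qquad G_2=\beta_2(x)CD-f_2(x_2). \tag{4}$$
Here $f_e$ is a nondecreasing sending flow with capacity $Q_e=\sup f_e$. The advised share $\beta_2$ is nondecreasing in $x_1$ and nonincreasing in $x_2$. The compliance rate is $C=c(y,u)$, where $u$ is uniform and $c(y,\cdot)$ is a quantile function. Assumption 2 holds if $c$ is nondecreasing in $y_1$ and nonincreasing in $y_2$. In [1], only the mean of $C$ is required to have this monotonicity.

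A second example is a *logit network* with infinite buffers on any directed graph. Let $f_e(x_e)=\min\{v_ex_e,Q_e\}$. At each node $i$ other than a destination, the local demand and the incoming sending flows are divided among the outgoing links in the shares
$$C_i\,\frac{\exp(-\nu_ex_e)}{\sum_{j\text{ leaving }i}\exp(-\nu_jx_j)}+(1-C_i)\,p_e. \tag{5}$$
Here $\nu_e>0$, the rate $C_i\in[0,1]$ is part of $W$, and the $p_e$ are the fixed shares chosen by non-compliant drivers. Assumption 2 holds, with or without cycles.

Because of the delay, (2) need not preserve the usual order. For $\xi=(x,y)$ we therefore put
$$z(\xi)=(x-y/2,\;y/2),\qquad \|\xi\|=|z(\xi)|,$$
and write $\xi\preceq\xi'$ if $z(\xi)\le z(\xi')$. Then $\xi\preceq\xi'$ implies $\xi\le\xi'$, raising $x$ alone raises $\xi$ in this order, and $|x|\le\|\xi\|$. Let $\Psi_w(x,y)=(x+\delta G(x,y,w),x)$ be the one-step map.

To *jam* a set $U\subseteq\mathcal I$ is to hold its densities at infinity. Let $J_U\xi$ be $\xi$ with $x_j=y_j=\infty$ for $j\in U$. The functions $F$ and $G_e$, $e\notin U$, are bounded and nondecreasing in these coordinates, so they extend to $J_U\xi$ by monotone limits. The limits define dynamics of the form (2) on the links outside $U$. We denote by $\Xi^U(t)=(X^U(t),X^U(t-1))$ the trajectory with $U$ jammed and all other links initially empty.

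The next lemma is proved in the Appendix.

**Lemma 1.** *Under Assumptions 1–3, for all $w,\xi,\xi'$:*

- *(a) $\xi\preceq\xi'$ implies $\Psi_w\xi\preceq\Psi_w\xi'$;*
- *(b) $\|\Psi_w\xi-\Psi_w\xi'\|\le\|\xi-\xi'\|$;*
- *(c) $\Psi_w\xi\succeq0$.*

*The same holds on the links outside $U$ when $U$ is jammed.*

We use the stability notion of [1].

**Definition 1.** The network is *stable* if there is a single constant $Z<\infty$ such that, from every initial condition,
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^t\mathbb E|X(\tau)|\le Z.$$

In [1], the first demand and compliance rate are part of the initial condition. By Lemma 1(b), this changes all later densities by a uniformly bounded amount. Under Assumptions 1–3 it therefore does not affect stability.

## III. STABILITY ANALYSIS OF GENERAL NETWORKS

For $U\subseteq\mathcal I$ define
$$H_U=F+\sum_{e\notin U}G_e=D-\sum_{e\in U}G_e.$$
The first expression shows that $H_U$ is nondecreasing in the coordinates of $U$ and extends to jammed states. The second shows that it is nonincreasing in the other coordinates. Put
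$$T_U(t)=\mathbb E\,F(\Xi^U(t),W(t)),\qquad K_U(t)=\mathbb E\,H_U(\Xi^U(t),W(t)).$$
Thus $T_U(t)$ is the mean discharge when $U$ is jammed, and $K_U(t)-\alpha$ is the mean net outflow of $U$. We regard $K_U$ as the capacity of the cut $U$ under the given routing and compliance. We abbreviate $T_{\{e\}}$ to $T_e$.

**Theorem 1.** *Let Assumptions 1–3 hold. Then $T_U(t)$ is nondecreasing and $K_U(t)$ is nonincreasing in $t$. Their limits $T_U$ and $K_U$ satisfy*
$$T_S=\min_{S\subseteq U\subseteq\mathcal I}K_U\qquad\text{for every }S\subseteq\mathcal I. \tag{6}$$
*The following statements are equivalent:*

- *(i) the network is stable;*
- *(ii) $\alpha<T_e$ for every $e\in\mathcal I$;*
- *(iii) $\alpha<K_U$ for every nonempty $U\subseteq\mathcal I$;*
- *(iv) there are $\eta>0$ and $Z<\infty$ such that $\limsup_t\mathbb E\exp(\eta|X(t)|)\le Z$ from every initial condition.*

*Moreover, with $T_*=\min_{e\in\mathcal I}T_e$, every initial condition gives*
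$$\lim_{t\to\infty}\frac{\mathbb E|X(t)|}{\delta t}=(\alpha-T_*)_+. \tag{7}$$

We call $T_*-\alpha$ the *stability margin*. In general $T_*$ depends on the whole law of demand and compliance. For the model (4), the criterion that replaces (1) is
$$\alpha<Q_1+\lim_t\mathbb Ef_2\big(X_2^{\{1\}}(t)\big)\quad\text{and}\quad \alpha<Q_2+\lim_t\mathbb Ef_1\big(X_1^{\{2\}}(t)\big).$$

For every horizon $N$, Theorem 1 gives
$$\min_{e\in\mathcal I}T_e(N)\le T_*\le\min_{\emptyset\ne U\subseteq\mathcal I}K_U(N).$$
The width $\gamma(N)$ of this interval tends to zero. The following condition yields a rate.

**Assumption 4 (Saturation).** There are weights $\nu_j>0$, $j\in\mathcal I$, and $\lambda_0\ge0$ with the following property. Let $U\subseteq\mathcal I$ and $h,\lambda\ge0$. If $\nu_jx_j,\nu_jy_j\ge h+\lambda$ on $U$ and $\nu_jx_j,\nu_jy_j\le h$ on $\mathcal I\setminus U$, then, for all $w$,
$$H_U(J_U\xi,w)-H_U(\xi,w)\le B\exp(\lambda_0-\lambda).$$

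Logit networks satisfy Assumption 4. At such a state, jamming $U$ raises each $f_j$, $j\in U$, by at most $Q_j\exp(\nu_jQ_j/v_j-\lambda)$. At each node it raises the share sent outside $U$ by at most $n\exp(-\lambda)$. It therefore suffices that
$$B\exp(\lambda_0)\ge\sum_jQ_j\exp(\nu_jQ_j/v_j)+n\Big(\sup D+\sum_jQ_j\Big).$$

**Theorem 2.** *Let Assumptions 1–4 hold, let $N\ge2$, and put*
$$\ell=\lambda_0+\ln N+2\nu_{\max}\delta B\big(1+\sqrt{2N\ln N}\big).$$
*Then*
$$\gamma(N)\le\frac{(4n+1)B}{N}+\frac{n^2\ell/\nu_{\min}+x^{\rm tot}}{\delta N}. \tag{8}$$
*If $\mathcal I$ is a single link, then $\gamma(N)\le x^{\rm tot}/(\delta N)$, even without Assumption 4.*

Suppose that $W$ can be sampled and the jammed flows can be evaluated. Since $|F-D|\le B$, Hoeffding's inequality shows that $\lceil2B^2\varepsilon^{-2}\ln(2n/\zeta)\rceil$ runs per link estimate all the numbers $T_e(N)-\alpha$ to within $\varepsilon$, with probability at least $1-\zeta$. So the margin can be estimated to within $2\varepsilon$ using a number of simulated steps polynomial in $n$, $1/\varepsilon$, $\ln(1/\zeta)$ and the constants in (8). The cuts need not be enumerated.

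### A. Numerical examples

*Parallel links.* Take $n$ parallel links with the shares (5), with $C$ independent of $D$, under Assumptions 1 and 3. Compliant drivers avoid a jammed proper subset $U$ entirely, so
$$K_U-\alpha=\sum_{e\in U}\big(Q_e-\alpha(1-\mathbb EC)p_e\big).$$
The set of all links has $K_U=\sum_eQ_e$. Hence the network is stable exactly when
$$\alpha<\min\Big\{\sum_eQ_e,\ \min_e\frac{Q_e}{(1-\mathbb EC)p_e}\Big\},$$
where a zero denominator imposes no constraint.

The first example of [1] has $Q=(0.6,0.4)$, $p=(1,0)$, $\delta=0.1$, $L_0=1.4$ and $L_1=0$. Its throughput is therefore $\min\{1,\,0.6/(1-\mathbb EC)\}$. Test (1) happens to give the same value here.

*Spillback.* The second example of [1] adds an upstream link $0$ with infinite buffer and $f_0=\min\{x_0,1\}$. The flows into the two finite links are
$$q_1=\min\{(1-\beta_2C)f_0,r_1\},\qquad q_2=\min\{\beta_2Cf_0,r_2\},$$
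where $r_1=1.2-0.5x_1$, $r_2=0.8-0.4x_2$, $\beta_1+\beta_2=1$ and $\beta_2/\beta_1=\exp(x_1-2x_2)$. As in [1], we restrict $x_1$ to the invariant range $x_1\le1.2$. Also $x_2\le2$. Assumptions 1 and 3 hold with $L_0=1.5$ and $L_1=0$.

For Assumption 2, the only point to check is that
$$q_1+q_2=\min\{f_0,\ r_1+r_2,\ r_1+\beta_2Cf_0,\ r_2+(1-\beta_2C)f_0\}$$
is nonincreasing in $x_1$ and $x_2$. Only the last term can increase. It can do so only in $x_2$, and only where $\beta_1\beta_2>0.2$. If that term is the minimum, then $r_2\le\beta_2$, which gives
$$x_1\ge4-5\beta_2+\ln(\beta_2/\beta_1).$$
On the interval where $\beta_1\beta_2>0.2$, the right side decreases in $\beta_2$ and exceeds $1.34$ at the right endpoint. This contradicts $x_1\le1.2$, so Assumption 2 holds.

With link $0$ jammed, the dynamics do not involve the demand. The throughput is thus exactly $T_0$, and Theorem 2 encloses it in an interval of width at most $32/N$. This closes the gap left in that example.

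### B. Proof of Theorem 1

For $S\subseteq U\subseteq\mathcal I$ and $j\notin S$, define
$$d_j^S(t)=\mathbb E\,G_j(\Xi^S(t),W(t))=\delta^{-1}\mathbb E\big[X_j^S(t+1)-X_j^S(t)\big],$$
$$\rho_U^S(t)=\mathbb E\big[H_U(J_U\Xi^S(t),W(t))-H_U(\Xi^S(t),W(t))\big].$$

**Step 1: monotonicity in time.** Extend $W$ to negative times. Let $\Xi^{S,t}(s)$ be the state at time $s$ when $S$ is jammed and the other links start empty at time $-t$. By Lemma 1(c), $\Xi^{S,t+1}(-t)\succeq0=\Xi^{S,t}(-t)$ outside $S$. By Lemma 1(a), $\Xi^{S,t}(s)$ is therefore nondecreasing in $t$.

The pair $(\Xi^{S,t}(0),W(0))$ has the law of $(\Xi^S(t),W(t))$. Hence $T_S(t)$ is nondecreasing, $K_S(t)$ is nonincreasing, and $d_j^S(t)\ge0$.

**Step 2: comparison of jammed sets.** Jamming more links raises $G_j$ for every link $j$ that remains unjammed. Induction with Lemma 1(a), applied to the $U$-jammed dynamics, gives
$$\Xi^S(t)\preceq\Xi^U(t)\quad\text{on the links outside }U. \tag{9}$$
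The same induction applies, in place of $\Xi^S$, to any trajectory of (2) that starts empty outside $U$.

By (9) and Step 1,
$$T_S(t)\le T_U(t)\le T_U(t)+\sum_{j\notin U}d_j^U(t)=K_U(t).$$
Since $H_U$ is nonincreasing outside $U$, (9) also gives $K_U(t)\le\mathbb E H_U(J_U\Xi^S(t),W(t))$. Consequently
$$0\le K_U(t)-T_S(t)\le\sum_{j\notin U}d_j^S(t)+\rho_U^S(t). \tag{10}$$

**Step 3: a cut attaining equality.** Fix $S$, and let $X^*(s)\in[0,\infty]^n$ be the limit as $t\to\infty$ of the densities at time $s$ in Step 1. It is a fixed measurable function of $(W(s-1),W(s-2),\dots)$, so $X^*$ is stationary.

Increments are bounded by $\delta B$, so the event $\{X_j^*(s)=\infty\}$ does not depend on $s$. It is therefore a tail event, and has probability zero or one. Let $U$ be the set of links for which it has probability one. Then $S\subseteq U\subseteq\mathcal I$.

For $j\notin U$ and any $R$, stationarity gives
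$$\mathbb E\big[\min\{X_j^*(1),R\}-\min\{X_j^*(0),R\}\big]=0.$$
The integrand is bounded by $\delta B$. Letting $R\to\infty$ gives $\mathbb E[X_j^*(1)-X_j^*(0)]=0$. Bounded convergence then gives $d_j^S(t)\to0$.

Almost surely, the coordinates of $\Xi^{S,t}(0)$ in $U$ tend to infinity and the others converge to finite limits. The function $H_U$ is monotone in the former and uniformly Lipschitz in the latter. So $H_U(\Xi^{S,t}(0),W(0))$ and $H_U(J_U\Xi^{S,t}(0),W(0))$ have the same limit, and $\rho_U^S(t)\to0$.

Now (10) gives $K_U=T_S$ for this $U$, which proves (6). In particular, (ii) and (iii) are equivalent.

Since $K_\emptyset=\alpha$, (6) also gives $T_\emptyset=\min\{\alpha,T_*\}$. Summing (3) over time proves (7) for an empty start. Lemma 1(b) extends it to every initial condition.

**Step 4: (i) implies (ii).** Suppose that $T_e\le\alpha$. Let $\xi_{e,k}$ be the initial condition with $x_e=y_e=k$ and all other coordinates zero. By the remark after (9), the mean discharge from $\xi_{e,k}$ at time $t$ is at most $T_e(t)\le\alpha$. By (3), $\mathbb E|X(t)|\ge k$ for all $t$. Since $k$ is arbitrary, no single $Z$ satisfies Definition 1. This includes the boundary case $T_e=\alpha$.

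**Step 5: (ii) implies (iv).** We use the following form of Hajek's argument [12].

**Drift criterion.** *Let $V(t)\ge0$ be adapted, with $V(0)$ deterministic and $|V(t+1)-V(t)|\le b$. Suppose that, for some $M,R$ and $c>0$ and all $t\ge1$,*
$$\mathbb E[V(t+M)-V(t)\mid\mathcal F_t]\le-c\quad\text{on }\{V(t)>R\}.$$
*Then $\limsup_t\mathbb E\exp(\eta V(t))\le Z$, where $\eta>0$ and $Z<\infty$ depend only on $b,c,M,R$.*

To verify it, assume without loss that $c\le Mb$, and take $\eta=c/(2M^2b^2)$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb E\exp(\eta V(t+M))\le(1-\eta c/2)\,\mathbb E\exp(\eta V(t))+\exp(\eta(R+Mb)).$$
Iteration proves the criterion.

Assume (ii). Choose $\varepsilon>0$ and $N$ such that $T_e(N)>\alpha+\varepsilon$ for all $e\in\mathcal I$. The trajectory from $\xi_{e,k}$ satisfies $X_e(t)\ge k-t\delta B$. By induction on $t$, using the same continuity as in Step 3, it converges to $\Xi^{\{e\}}(t)$ as $k\to\infty$. We can therefore fix $k$ so that, for every $e\in\mathcal I$, the mean discharge at time $N$ from $\xi_{e,k}$ is at least $\alpha+\varepsilon$.

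Now take any trajectory and any $t\ge1$. Suppose that
$$|X(t)|>R_0:=n(k+\delta B)+x^{\rm tot}.$$
Then some $e\in\mathcal I$ has $X_e(t)\ge k+\delta B$. It follows that $X_e(t-1)\ge k$ and $X_e(t)-X_e(t-1)/2\ge k/2$. Together with Lemma 1(c), this gives $\Xi(t)\succeq\xi_{e,k}$. By Lemma 1(a), the monotonicity of $F$ and the independence of the inputs,
$$\mathbb E\big[|X(t+N+1)|-|X(t+N)|\ \big|\ \mathcal F_t\big]\le-\delta\varepsilon.$$

Let $M>N$. If $|X(t)|>R_0+M\delta B$, this bound applies at each of the times $t,\dots,t+M-N-1$. Hence
$$\mathbb E\big[|X(t+M)|-|X(t)|\ \big|\ \mathcal F_t\big]\le\delta\big(NB-(M-N)\varepsilon\big).$$
For large $M$ the right side is negative, and the drift criterion gives (iv). Finally, (iv) implies (i) because $\eta|x|\le\exp(\eta|x|)$. ∎

### C. Proof of Theorem 2

Fix $S=\{e\}$ with $e\in\mathcal I$, and let
$$\gamma_e(t)=\min_{U\ni e}K_U(t)-T_e(t).$$
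This is nonincreasing in $t$, and $\gamma(N)\le\max_e\gamma_e(N)$. It is therefore enough to bound the average of $\gamma_e(t)$ over $0\le t<N$. We apply (10) with a cut chosen at a gap between the mean densities.

McDiarmid's inequality [13] concerns a function of $t$ independent variables that changes by at most $c$ when one variable is changed. Such a function deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/(tc^2))$. By Lemma 1(b), it applies to $X_j^S(t)$, $j\ne e$, with $c=2\delta B$. Take $a=\delta B\sqrt{2N\ln N}$, and put
$$b=\nu_{\max}(a+\delta B),\qquad \mu_j(t)=\nu_j\,\mathbb EX_j^S(t).$$
For each $t<N$, outside an event of probability at most $2n/N$, both $\nu_jX_j^S(t)$ and $\nu_jX_j^S(t-1)$ lie within $b$ of $\mu_j(t)$ for all $j\in\mathcal I\setminus S$.

Let $\lambda=\lambda_0+\ln N$, so that $\ell=2b+\lambda$. There are at most $n-1$ numbers $\mu_j(t)$. So some interval $[k\ell,(k+1)\ell)$ with $0\le k\le n-1$ contains none of them. Define the deterministic set
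$$U_t=S\cup\{j\in\mathcal I\setminus S:\ \mu_j(t)\ge(k+1)\ell\}.$$
Assumption 4 extends by limits to states in which $S$ is jammed. Outside the exceptional event, it applies to $U_t$ with $h=k\ell+b$. On the exceptional event we use $|H_U-D|\le B$. Thus
$$\rho_{U_t}^S(t)\le \frac BN+2B\cdot\frac{2n}N=\frac{(4n+1)B}{N}.$$

If $j\in\mathcal I\setminus U_t$, then $\mathbb EX_j^S(t)<(n-1)\ell/\nu_j$. This mean is nondecreasing in $t$, and its increments are $\delta d_j^S(t)\le\delta B$. Hence
$$\delta\sum_{t<N:\ j\notin U_t}d_j^S(t)\le\frac{(n-1)\ell}{\nu_j}+\delta B\le\frac{n\ell}{\nu_{\min}}.$$
For $j\notin\mathcal I$, the left side is at most $x_j^{\max}$. Averaging (10) with $U=U_t$ proves (8).

If $\mathcal I=\{e\}$, take $U_t=S$. Then $\rho_S^S(t)=0$, and only the finite buffers contribute. ∎

## IV. STABILITY ANALYSIS BY THE MEAN DRIFT

In this section all buffers are infinite. Put
$$g(x,y)=\mathbb E\,G(x,y,W(0)),\qquad g(\theta)=g(\theta,\theta),\qquad m=\inf_{\theta\in\mathcal X}\max_e g_e(\theta).$$
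Test (1) is the statement $m<0$. We say that the network is *monotone in the mean* if the expectations of $G$ and $F$ have the monotonicity in Assumption 2. For the model (4), this follows from the assumptions of [1].

**Theorem 3.** *Let all buffers be infinite, let Assumption 1 hold, and let the network be monotone in the mean. Put $L=L_0+L_1$ and*
$$\varepsilon_\delta=B\sqrt{nL\delta}+L_1B\delta.$$

- *(a) If $m<-\varepsilon_\delta$, the network is stable and satisfies statement (iv) of Theorem 1.*
- *(b) If $m>\varepsilon_\delta$, then $t^{-1}\sum_{\tau\le t}\mathbb E|X(\tau)|\to\infty$ from every initial condition.*

**Theorem 4.** *For every $\delta\in(0,0.1]$ there are two networks of the form (4) that satisfy all the assumptions of Theorem 1 of [1], and Assumptions 1–3 above with $B=12$, $L_0=3.5$ and $L_1=0$, such that:*

- *(A) in the first, $m\le-\sqrt\delta/800$, but $\mathbb E|X(t)|$ grows linearly;*
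- *(B) in the second, $m\ge\sqrt\delta/800$, but the network is stable.*

So test (1) is neither sufficient nor necessary, and the order $\sqrt\delta$ cannot be improved in either part of Theorem 3.

The proof in [1] has a gap in each direction. Its sufficiency argument omits the possibility that $X_2$ crosses $\theta_2$ in one step while $x_1$ is large. That event contributes a term proportional to $x_1$ to the drift. Its necessity argument treats only the case in which the same inequality of (1) fails for every $\theta$.

### A. Numerical examples and proof of Theorem 4

Let $D$ and $C$ be independent of each other and of the state, and uniform on $[3,5]$ and $[0,1]$ respectively. Then $\alpha=4$, $\mathbb E[CD]=2$ and $\operatorname{Var}(CD)=13/9$. Take $f_e(x_e)=\min\{x_e,Q_e\}$ and $\sigma=\sqrt\delta/400$, with the following data.

| Network | $\beta_2(x)$ | $Q_1$ | $Q_2$ |
|---|---|---|---|
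| A | $\max\{1-x_2/2,\ 0\}$ | $3+\sigma$ | $1$ |
| B | $\max\{1-x_2/2,\ 1/2\}$ | $3-\sigma$ | $3$ |

Assumptions 1–3 are immediate. So are the continuity, density and monotonicity hypotheses of [1], and the condition $\alpha<Q_1+Q_2$. The remaining hypothesis of [1] asks for convergence under some constant input. With $D\equiv3.5$ and $C\equiv4/7$, both networks converge to $(2.5,1)$ from every state.

**The mean-drift test.** In network A, the point $\theta=(Q_1,1+\sigma/2)$ gives $g_1(\theta)=g_2(\theta)=-\sigma/2$.

In network B, if $\theta_2<1-\sigma/2$, then $g_2(\theta)=2(1-\theta_2)>\sigma$. Otherwise
$$g_1(\theta)\ge4-(1+\sigma/2)-Q_1=\sigma/2.$$
This proves both claims about $m$.

**Fluctuations of link 2.** Link 2 evolves independently of the density of link 1. Its update is nondecreasing in $x_2$, and it preserves $[0,2]$ in network A and $[0,3]$ in network B. Let $X_2^*$ be its stationary limit from Step 3 of Section III-B, which is therefore bounded. Put
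$$Y=X_2^*(0)-1,\qquad \Delta=X_2^*(1)-X_2^*(0),\qquad a=\mathbb EY_-,$$
where $Y_\pm=\max\{\pm Y,0\}$. In both networks, $|\Delta|\le5\delta$ and
$$\mathbb E[\Delta\mid Y]=\delta(2Y_--Y_+),$$
$$\mathbb E[\Delta^2\mid Y]=\delta^2\Big((2Y_--Y_+)^2+\tfrac{13}{9}\beta_2^2\Big)\ge\frac{\delta^2}4.$$
The last inequality is clear when $\beta_2\ge1/2$. Otherwise the bracket equals $Y^2+\frac{13}{36}(1-Y)^2\ge\frac{13}{49}$.

The variables $Y+\Delta$ and $Y$ have the same law. Equality of their means gives $\mathbb EY_+=2a$, so $\mathbb E|Y|=3a$. Equality of their second moments gives
$$\delta^2/4\le\mathbb E\Delta^2=-2\,\mathbb E[Y\Delta]\le4\delta\,\mathbb EY^2.$$
For the third moments, use Taylor's inequality
$$|Y+\Delta|^3\le|Y|^3+3Y|Y|\Delta+3|Y|\Delta^2+|\Delta|^3.$$
Since $\mathbb E[Y|Y|\Delta]\le-\delta\,\mathbb E|Y|^3$ and $\mathbb E|\Delta|\le2\,\mathbb E|Y|$, it gives
$$3\delta\,\mathbb E|Y|^3\le(75+50)\,\delta^2\,\mathbb E|Y|.$$
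By the Cauchy–Schwarz inequality,
$$(\delta/16)^2\le(\mathbb EY^2)^2\le\mathbb E|Y|\;\mathbb E|Y|^3\le375\,\delta a^2.$$
Hence $a\ge\sqrt\delta/310>\sigma$.

**The exact test.** In network A, $f_2(X_2^*(0))=1-Y_-$. Therefore
$$T_1=Q_1+1-a=4+\sigma-a<\alpha,$$
and (7) gives linear growth.

In network B, $2\beta_2=1+Y_-$ in the stationary regime. The three cut capacities are
$$K_{\{1\}}=4-\sigma+a,\qquad K_{\{2\}}=6,\qquad K_{\{1,2\}}=6-\sigma.$$
All exceed $\alpha=4$, so the network is stable by Theorem 1. ∎

### B. Proof of Theorem 3

Write $g_U=\sum_{e\in U}g_e$. By monotonicity in the mean and (3), $g_U$ is nonincreasing in the coordinates of $U$ and nondecreasing in the others.

The function $g_U$ also has the Lipschitz constants $L_0,L_1$. Indeed, raising $x_j$ by $s$ lowers $g_j$ by at most $L_0s$, and it raises the other components by at most that amount in total. The same holds for $y_j$ with $L_1$.

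We smooth the function $\sum_e(x_e-\theta_e)_+$ that underlies the argument in [1]. Let $h=B\sqrt{\delta/(nL)}$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=\min\{u_+/h,1\}$. Throughout, $t\ge1$, $x=X(t)$ and $y=X(t-1)$, so $|x-y|\le\delta B$.

**(a)** Choose $\theta$ with $\max_eg_e(\theta)<-\varepsilon_\delta$. Put
$$V(x)=\sum_e\varphi(x_e-\theta_e),\qquad U_s=\{e:x_e>\theta_e+sh\}.$$
We have $\varphi'(x_e-\theta_e)=\int_0^1\mathbf 1\{e\in U_s\}\,ds$, and $\varphi'$ is $(1/h)$-Lipschitz. Therefore
$$\mathbb E[V(X(t+1))-V(x)\mid\mathcal F_t]\le\delta\int_0^1g_{U_s}(x,y)\,ds+\frac{\delta^2B^2}{2h}.$$
The vector $x$ lies above $\theta+sh\mathbf 1$ on $U_s$ and weakly below it elsewhere. Thus
$$g_{U_s}(x,y)\le g_{U_s}(\theta+sh\mathbf 1)+L_1\delta B\le g_{U_s}(\theta)+Lnsh+L_1\delta B.$$
With our choice of $h$, this yields
$$\mathbb E[V(X(t+1))-V(x)\mid\mathcal F_t]\le\delta\Big(\int_0^1g_{U_s}(\theta)\,ds+\varepsilon_\delta\Big). \tag{11}$$

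If $V(x)>nh/2$, then some $x_e>\theta_e+h$, so every $U_s$ is nonempty. The right side of (11) is then at most $\delta(\max_eg_e(\theta)+\varepsilon_\delta)<0$. The increments of $V$ are bounded by $\delta B$, so the drift criterion applies with $M=1$. Since $|x|\le V(x)+|\theta|+nh/2$, part (a) follows.

**(b)** Fix $\kappa>0$ and $R>B/\kappa$. By Brouwer's theorem, the map $\theta\mapsto\theta+g(\theta)-\kappa\theta$, followed by projection onto $[0,R]^n$, has a fixed point $\theta$. No coordinate equals $R$, because $g_e\le B<\kappa R$. If $\theta_e=0$, the fixed-point property gives $g_e(\theta)\le0$, while invariance of $\mathcal X$ gives $g_e(\theta)\ge0$. Hence
$$g(\theta)=\kappa\theta\ge0.$$
By the definition of $m$, some link $j$ has $g_j(\theta)\ge m$, and so $\theta_j\ge m/\kappa$.

Now use
$$\tilde V(x)=\sum_e\varphi(\theta_e-x_e),\qquad U_s=\{e:x_e<\theta_e-sh\}.$$
Comparing $x$ with $(\theta-sh\mathbf 1)_+$ gives
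$$g_{U_s}(x,y)\ge g_{U_s}(\theta)-Lnsh-L_1\delta B.$$
Every $g_{U_s}(\theta)$ is nonnegative. If $|x|<m/\kappa-h$, then $j\in U_s$ for all $s\in[0,1]$. The computation leading to (11) therefore gives
$$\mathbb E[\tilde V(X(t+1))-\tilde V(x)\mid\mathcal F_t]\le\delta\big(\varepsilon_\delta-m\,\mathbf 1\{|x|<m/\kappa-h\}\big).$$

The function $\tilde V$ is bounded on $\mathcal X$. Summing over time gives
$$\limsup_t\frac1t\sum_{\tau=1}^t\mathbb P\big(|X(\tau)|<m/\kappa-h\big)\le\frac{\varepsilon_\delta}m.$$
Consequently
$$\liminf_t\frac1t\sum_{\tau=1}^t\mathbb E|X(\tau)|\ge\Big(1-\frac{\varepsilon_\delta}m\Big)\Big(\frac m\kappa-h\Big).$$
Letting $\kappa\to0$ proves (b). ∎

## V. CONCLUDING REMARKS

Under Assumptions 1–3, stability on any topology is decided by jamming one link at a time, or equivalently by a minimum cut. Under Assumption 4 as well, the margin can be estimated with polynomially many simulated steps. For infinite buffers, the mean-drift test of [1] is an approximation whose worst-case error has order $\sqrt\delta$.

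We do not obtain an exact criterion when the flows are monotone only in the mean. Spillback rules that violate Assumption 2, such as first-in-first-out diverges, and multi-commodity traffic are also outside these results.

## APPENDIX

### A. Proof of Lemma 1

Pass from $\xi=(x,y)$ to $\xi'=(x',y')$ one coordinate at a time. This gives
$$G(\xi',w)-G(\xi,w)=A_0(x'-x)+A_1(y'-y),$$
where the columns of $A_0$ and $A_1$ are difference quotients, taken to be zero for unchanged coordinates. By Assumptions 1 and 2 and by (3), each $A_i$ has nonnegative off-diagonal entries, diagonal entries at least $-L_i$, and nonpositive column sums.

Let $(u,v)=z(\xi'-\xi)$, so that $x'-x=u+v$ and $y'-y=2v$. Then
$$z(\Psi_w\xi'-\Psi_w\xi)=\begin{pmatrix}\frac12I+\delta A_0&\ \frac12I+\delta A_0+2\delta A_1\\[2pt]\frac12I&\frac12I\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}.$$
By Assumption 3 this matrix is nonnegative, which proves (a). Its column sums are at most one, which proves (b).

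Invariance of $\mathcal X$ gives $G_e\ge0$ when $x_e=0$. Hence $G_e\ge-L_0x_e$, and so $x+\delta G\ge x/2$. This proves (c).

Finally, suppose that $U$ is jammed. Invariance, the Lipschitz bounds and the off-diagonal monotonicity of $G_e$, $e\notin U$, all pass to the limit. Before the limit, the sum $\sum_{e\notin U}G_e=D-F-\sum_{e\in U}G_e$ is nonincreasing in the coordinates outside $U$, and this property passes to the limit too. These are the only properties of $G$ used above. ∎
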